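# A martingale proof of the Gaussian approximation to the Nelson–Aalen tail product-limit process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brahimi, Meraghni and Necir (2015) gave a weighted Gaussian approximation to the Nelson–Aalen tail product-limit process of a randomly right-censored heavy-tailed sample. We present a short proof of their theorem. After a quantile transformation, the logarithmic error of the estimated tail is exactly a martingale, which we handle with the martingale central limit theorem and Doob's inequality. No approximation of empirical processes is used. The printed statement needs two corrections, one to the range of the weight and one to a constant in the bias. We show that both are unavoidable, and we prove the statement in every case in which it is true.

## 1. Introduction

Consider two independent sequences $(X_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$ of independent and identically distributed (iid) non-negative random variables (rv's) on a probability space $(\Omega,\mathcal A,\mathbf P)$, with cumulative distribution functions (cdf's) $F$ and $G$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$, $1\le i\le n$. For a cdf $K$, write $\overline K:=1-K$ and $U_K(u):=\inf\{z:K(z)\ge1-1/u\}$, $u>1$. The cdf $H$ of $Z_1$ satisfies $\overline H=\overline F\,\overline G$. Both tails are taken to be regularly varying: for some $\gamma_1,\gamma_2>0$ and all $x>0$,

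$$
\lim_{s\to\infty}\frac{\overline F(sx)}{\overline F(s)}=x^{-1/\gamma_1},\qquad \lim_{s\to\infty}\frac{\overline G(sx)}{\overline G(s)}=x^{-1/\gamma_2}.\tag{1.1}
$$

We put $1/\gamma:=1/\gamma_1+1/\gamma_2$, $p:=\gamma/\gamma_1$, $q:=1-p$ and $\theta:=\mathbf P(\delta_1=1)\in(0,1)$. Thus $\gamma_1<\gamma_2$ means $p>1/2$. The bias is governed by the second-order condition

$$
\lim_{s\to\infty}\frac{U_F(sx)/U_F(s)-x^{\gamma_1}}{A_1^*(s)}=x^{\gamma_1}\frac{x^\tau-1}{\tau},\qquad x>0.\tag{1.2}
$$

Here $\tau\le0$, the function $A_1^*$ tends to zero and is eventually of constant sign, and $|A_1^*|$ is regularly varying with index $\tau$. Expressions in $\tau$ are defined at $\tau=0$ by continuity. We set $A_1(s):=A_1^*(1/\overline F(s))$.

Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the ordered observations and $\delta_{[i:n]}$ their indicators. In case of ties, uncensored observations are listed first, as usual. The estimator of $\overline F$ derived from Nelson (1972) and Aalen (1978) is

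$$
\overline F_n(z):=\exp\Big\{-\sum_{i:\,Z_{i:n}\le z}\frac{\delta_{[i:n]}}{n-i+1}\Big\}\,\mathbf 1\{z\le Z_{n:n}\}.
$$

For integers $1\le k<n$, Brahimi et al. (2015) introduced the tail product-limit process

$$
D_n(x):=\sqrt k\left(\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}-x^{-1/\gamma_1}\right),\qquad x>0,
$$

and approximated it by Gaussian processes in a weighted uniform norm. Their proof expands $D_n$ in two empirical sub-distribution functions and treats more than twenty terms. It then applies the weighted approximation of Csörgő et al. (1986), together with a version for increments, on which see Necir (2026a). A later article with the same title is due to Meraghni et al. (2025). Our comments on the statement and its proof refer only to the arXiv text.

Several related results have appeared since. Bladt and Rodionov (2023) obtained the asymptotic normality of extreme Kaplan–Meier integrals through $U$-statistics. Bladt and Øhlenschlæger (2024) proved functional convergence on bounded intervals by bracketing and the delta method, under additional rate conditions. Bladt (2026) treated multivariate data on compact sets. The closest work is Necir (2026b), which establishes weighted multivariate limits for all $p$ and identifies the critical weight for the Gaussian limit. It proceeds by entropy bounds, linearization of the hazard estimator and estimates on blocks. There, the estimator is cut off while the number at risk is still large, and the threshold $Z_{n-k:n}$ is not covered.

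Our aim is to prove the theorem of Brahimi et al. (2015) without expanding the estimator in empirical processes. We use the martingale of Aalen (1978) and follow the plan that Gill (1983) applied to the Kaplan–Meier estimator at the rate $\sqrt n$: a martingale central limit theorem on bounded intervals and a maximal inequality beyond them. Three facts make this plan short here.

* On the Pareto scale, the predictable variation involves only the number at risk, a binomial rv for which a law of large numbers suffices.
* The squared jumps of the martingale sum to at most $\pi^2/6$, which controls exponentiation up to the largest observation.
* A single finite-sample inequality, (4.9) below, covers all large $x$, on both sides of that observation.

Section 2 states the theorem and compares it with the printed version. Section 3 records its consequence for the tail index, and Section 4 contains the proofs. The Appendix states the textbook results we use and carries out a calculation on Wiener processes.

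## 2. Main result

Given a standard Wiener process $\{W_n(s);\,0\le s\le1\}$, define for $0\le s\le 1$

$$
\mathbf W_{n,1}(s):=\{W_n(\theta)-W_n(\theta-ps)\}\mathbf 1\{ps\le\theta\},\qquad \mathbf W_{n,2}(s):=W_n(1)-W_n(1-qs).
$$

The approximating process of Brahimi et al. (2015) is

$$
\begin{aligned}
J_n(x):={}&\sqrt{\frac nk}\Big\{x^{1/\gamma_2}\mathbf W_{n,1}\Big(\frac kn x^{-1/\gamma}\Big)-x^{-1/\gamma_1}\mathbf W_{n,1}\Big(\frac kn\Big)\Big\}\\
&+\frac{x^{-1/\gamma_1}}{\gamma}\sqrt{\frac nk}\int_1^xu^{1/\gamma-1}\Big\{p\mathbf W_{n,2}\Big(\frac knu^{-1/\gamma}\Big)-q\mathbf W_{n,1}\Big(\frac knu^{-1/\gamma}\Big)\Big\}\,du.
\end{aligned}
$$

The bias function is

$$
b(x):=x^{-1/\gamma_1}\,\frac{x^{\tau/\gamma_1}-1}{\tau\gamma_1}.
$$

**Theorem 2.1.** *Assume (1.1) and (1.2), and fix $x_0>0$. Suppose that $k=k_n\to\infty$, $k/n\to0$ and $\sqrt kA_1(h)=O(1)$, where $h:=U_H(n/k)$. Then $(\Omega,\mathcal A,\mathbf P)$ carries standard Wiener processes $W_n$ such that, for every $\epsilon<p-1/2$,*

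$$
\sup_{x\ge x_0}x^{\epsilon/\gamma}\left|D_n(x)-J_n(x)-b(x)\sqrt kA_1(h)\right|\overset{\mathbf p}{\to}0.\tag{2.1}
$$

Theorem 2.1 of Brahimi et al. (2015) concerns the case $p>1/2$ and $x_0=p^\gamma$, with the same weight, since $p\gamma_1=\gamma$. It is printed with the range $0<\epsilon<1/2$. It also has $\tau/\gamma_1$ in the denominator of the bias, which amounts to replacing $b$ by $\gamma_1^2b$. Neither feature can be kept.

**Proposition 2.1.** *Under the assumptions of Theorem 2.1, let $W_n$ be any standard Wiener processes on $(\Omega,\mathcal A,\mathbf P)$, and let $\epsilon,\mu\in\mathbb R$. Denote by $\Gamma_n$ the supremum in (2.1) with $\mu b$ in place of $b$.*

*(i) If $\epsilon\ge p-1/2$, then $\Gamma_n=\infty$ almost surely (a.s.) for all large $n$.*

*(ii) If $\Gamma_n\overset{\mathbf p}{\to}0$, then $(\mu-1)\sqrt kA_1(h)\to0$.*

**Remark 2.1.** The printed assertion can therefore hold only if $\epsilon<p-1/2$ and $(\gamma_1^2-1)\sqrt kA_1(h)\to0$. In that case it follows from Theorem 2.1, because $x^{\epsilon/\gamma}b(x)$ is bounded on $[x_0,\infty)$. Both corrections agree with other parts of the original paper. Its proof takes $\epsilon=p-2\eta_0$ with $1/4<\eta_0<p/2$, which gives $0<\epsilon<p-1/2$. Its application uses the value $1/(1-\tau)$, which is $\int_1^\infty x^{-1}b(x)\,dx$.

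**Remark 2.2.** The boundary $p-1/2$ is the one found by Necir (2026b) for the Gaussian limit, and $b$ agrees with Corollary 3.11 of Bladt and Rodionov (2023). Since $p-1/2=1/2-q$, the whole range $\epsilon<1/2$ is recovered if the weight is multiplied by $x^{-1/\gamma_2}$.

## 3. Tail index estimation

The corrected theorem suffices for its original purpose. In integral form, the estimator of Brahimi et al. (2015) is

$$
\widehat\gamma_1:=\int_1^\infty\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}\,\frac{dx}x,
$$

and we recover their limit law.

**Theorem 3.1.** *If, in addition to the assumptions of Theorem 2.1, $\gamma_1<\gamma_2$ and $\sqrt kA_1(h)\to\lambda$, then*

$$
\sqrt k(\widehat\gamma_1-\gamma_1)\overset{\mathcal D}{\to}\mathcal N\Big(\frac\lambda{1-\tau},\frac{p\gamma_1^2}{2p-1}\Big).
$$

## 4. Proofs

We write $t:=Z_{n-k:n}$. The letter $c$ denotes constants that do not depend on $n$, and $\Rightarrow$ denotes weak convergence in the Skorokhod space of a half-line. With $B$ a standard Wiener process on $[0,\infty)$, let

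$$
J(x):=\sqrt p\,x^{-1/\gamma_1}\{B(x^{1/\gamma})-B(1)\}.
$$

For fixed $x>0$, the number of observations above $xh$ is binomial with mean $n\overline H(xh)\sim kx^{-1/\gamma}$. Chebyshev's inequality therefore gives

$$
t/h\overset{\mathbf p}{\to}1\qquad\text{and}\qquad Z_{n:n}/h\overset{\mathbf p}{\to}\infty.\tag{4.1}
$$

### 4.1. Proof of Theorem 2.1

We may take $x_0<1$. Put

$$
\rho_n(x):=\frac{\overline F(xt)}{\overline F(t)},\qquad \widetilde D_n(x):=\sqrt k\left(\frac{\overline F_n(xt)}{\overline F_n(t)}\mathbf 1\{xt<Z_{n:n}\}-\rho_n(x)\right).
$$

Then $D_n(x)=\widetilde D_n(x)+\sqrt k\{\rho_n(x)-x^{-1/\gamma_1}\}$, except at $x=Z_{n:n}/t$. At this point $D_n$ lies between its one-sided limits, while $J_n$ and $b$ are continuous. So the point does not affect the supremum in (2.1).

By (4.1) and regular variation, $A_1(t)/A_1(h)\overset{\mathbf p}{\to}1$. Since $\epsilon/\gamma<1/\gamma_1$ and $\sqrt kA_1(h)=O(1)$, Proposition 5.1(iii) gives

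$$
\sup_{x\ge x_0}x^{\epsilon/\gamma}\left|\sqrt k\{\rho_n(x)-x^{-1/\gamma_1}\}-b(x)\sqrt kA_1(h)\right|\overset{\mathbf p}{\to}0.
$$

It remains to find $W_n$ such that

$$
\sup_{x\ge x_0}x^{\epsilon/\gamma}\,|\widetilde D_n(x)-J_n(x)|\overset{\mathbf p}{\to}0.\tag{4.2}
$$

#### 4.1.1. Representation of $\widetilde D_n$ in terms of a martingale

Sections 4.1.1 to 4.1.4 concern only the law of the sample. In them we may thus assume that $X_i=U_F(\xi_i)$, where the $\xi_i$ are iid, independent of the $Y_i$, and $\mathbf P(\xi_i>u)=1/u$ for $u\ge1$. Set $C_i:=1/\overline F(Y_i)$ and $T_i:=\min(\xi_i,C_i)$. The equivalence

$$
U_F(u)\le z\iff u\le1/\overline F(z)\tag{4.3}
$$

shows that $\delta_i=\mathbf 1\{\xi_i\le C_i\}$. Define

$$
N(u):=\sum_{i=1}^n\delta_i\mathbf 1\{T_i\le u\},\qquad R(u):=\sum_{i=1}^n\mathbf 1\{T_i\ge u\}.
$$

Let $r(u):=1/R(u)$ for $1<u\le\max_iT_i$, and $r(u):=0$ otherwise. The hazard rate of $\xi_i$ is $1/u$ on $(1,\infty)$. By Proposition 5.1(i),

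$$
L(u):=\int_0^ur(v)\Big\{dN(v)-R(v)\frac{dv}v\Big\}
$$

is a square-integrable martingale, with $\langle L\rangle(u)=\int_0^ur(v)\,dv/v$.

Suppose that $\delta_i=1$. A.s., $T_i$ differs from all the other $T_l$. By (4.3), a censored $Z_l$ is listed after $Z_i$ exactly when $T_l\ge T_i$. The uncensored observations may be listed in the order of their $\xi$'s. Hence $R(T_i)=n-j+1$, where $j$ is the rank of $Z_i$. Using (4.3) again,

$$
\sum_{j:\,Z_{j:n}\le z}\frac{\delta_{[j:n]}}{n-j+1}=\int_{(0,\,1/\overline F(z)]}r\,dN.
$$

If $z<Z_{n:n}$, then $1/\overline F(z)\le\max_iT_i$, so that $\int_0^{1/\overline F(z)}rR\,dv/v=-\log\overline F(z)$. With $\ell(z):=L(1/\overline F(z))$, we obtain the exact identity

$$
\overline F_n(z)=\overline F(z)\,e^{-\ell(z)},\qquad z<Z_{n:n}.\tag{4.4}
$$

Consequently, on the event $\{t<Z_{n:n}\}$,

$$
\widetilde D_n(x)=\sqrt k\,\rho_n(x)\left(e^{\ell(t)-\ell(xt)}\mathbf 1\{xt<Z_{n:n}\}-1\right).\tag{4.5}
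$$

#### 4.1.2. Moment bounds

At the jump times of $N$, the values of $R$ are distinct positive integers. Thus $\mathbf EL^2(u)=\mathbf E\int_0^ur^2\,dN\le\sum_{j\ge1}j^{-2}$. By Doob's inequality, $L^*:=\sup_u|L(u)|$ satisfies

$$
\mathbf E(L^*)^2\le2\pi^2/3<7.\tag{4.6}
$$

For $u\ge1$, the rv $R(u)$ is binomial with mean $m(u):=nu^{-1}\mathbf P(C_1\ge u)$. Note that $u\,m(u)$ is non-increasing and that $m(1/\overline F(z))\ge n\overline H(z)$. For $0\le j\le n$,

$$
\frac1{(j\vee1)^2}\binom nj\le\frac6{(j+1)(j+2)}\binom nj\le\frac6{n^2}\binom{n+2}{j+2}.
$$

The binomial theorem then yields

$$
\mathbf E\,r^2(u)\le\mathbf E\,(R(u)\vee1)^{-2}\le6/m^2(u).\tag{4.7}
$$

A second use of Doob's inequality gives

$$
\mathbf E\sup_{v\le u}L^2(v)\le4\,\mathbf E\langle L\rangle(u)\le4\sqrt6\int_1^u\frac{dv}{v\,m(v)}\le\frac{16}{m(u)}.\tag{4.8}
$$

Moreover, $\mathbf P(Z_{n:n}\le z)\le e^{-n\overline H(z)}\le(n\overline H(z))^{-1/2}$. Therefore the non-decreasing process $K_n(z):=\sup_{s\le z}|\ell(s)|+\mathbf 1\{Z_{n:n}\le z\}$ satisfies

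$$
\mathbf EK_n(z)\le5\,(n\overline H(z))^{-1/2}\qquad\text{for all }n\text{ and }z.\tag{4.9}
$$

#### 4.1.3. Convergence on bounded intervals

Let $a:=1/\overline F(h)$ and $M_n(y):=\sqrt k\,L(ay^p)$, $y\ge0$. This martingale has the continuous predictable variation

$$
\langle M_n\rangle(y)=p\int_0^yg_n(w)\,dw,\qquad g_n(w):=\frac{k\,r(aw^p)}w.
$$

Fix $w>0$. Regular variation gives $U_F(aw^p)\sim w^\gamma h$. By (4.3) and (1.1),

$$
m(aw^p)=n\overline F(h)\,w^{-p}\,\mathbf P\{Y_1\ge U_F(aw^p)\}\sim n\overline H(h)\,w^{-p-q}\sim k/w.
$$

Hence $g_n(w)\overset{\mathbf p}{\to}1$, by Chebyshev's inequality.

Now fix $y>0$. For large $n$ and all $0<w\le y$, (4.7) and the monotonicity of $u\,m(u)$ give

$$
\{\mathbf Eg_n^2(w)\}^{1/2}\le\frac{\sqrt6\,k}{y^p\,m(ay^p)}\,w^{p-1}\le c\,w^{p-1},
$$

where $c$ depends on $y$ but not on $w$. (The left side is zero when $aw^p\le1$.) Thus $\mathbf E|g_n(w)-1|\to0$ by uniform integrability, and $\mathbf E|\langle M_n\rangle(y)-py|\to0$ by dominated convergence. The largest squared jump of $M_n$ on $[0,y]$ is at most $k(R(ay^p)\vee1)^{-2}$, whose mean is $O(1/k)$ by (4.7). Proposition 5.1(ii) shows that $M_n\Rightarrow\sqrt p\,B$.

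We have $\sqrt k\,\ell(xt)=M_n(y_n(x))$, where $y_n(x):=\{\overline F(h)/\overline F(xt)\}^{1/p}$. By (1.1) and (4.1), $y_n(x)\to x^{1/\gamma}$ and $\rho_n(x)\to x^{-1/\gamma_1}$ locally uniformly, in probability. As $B$ is continuous, the continuous mapping theorem gives

$$
\sqrt k\,\{\ell(xt)-\ell(t)\}\Rightarrow\sqrt p\,\{B(x^{1/\gamma})-B(1)\}.
$$

By (4.1), with probability tending to one the indicator in (4.5) equals one throughout any given bounded interval. Since $e^v-1=v+O(v^2)$ near zero and $-J$ has the same law as $J$, we conclude that

$$
\widetilde D_n\Rightarrow J\qquad\text{on }[x_0,\infty).\tag{4.10}
$$

#### 4.1.4. Large values of $x$

Fix $\epsilon<p-1/2$ and put $\eta:=(p-1/2-\epsilon)/(3\gamma)>0$. The event $E_n:=\{h/2\le t\le2h,\ t<Z_{n:n}\}$ has probability tending to one. On $E_n$, for large $n$ and all $x\ge1$, Potter's bounds give

$$
x^{\epsilon/\gamma}\rho_n(x)\le2x^{\epsilon/\gamma-1/\gamma_1+\eta}=2x^{-1/(2\gamma)-2\eta}.
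$$

Because $|e^v-1|\le|v|e^{|v|}$, the last factor in (4.5) is at most $2e^{2L^*}K_n(xt)$ in absolute value. Splitting into the intervals $[2^j,2^{j+1})$, we get on $E_n$, for every integer $i\ge0$,

$$
\sup_{x\ge2^i}x^{\epsilon/\gamma}|\widetilde D_n(x)|\le4e^{2L^*}\sum_{j\ge i}2^{-j(1/(2\gamma)+2\eta)}\sqrt k\,K_n(2^{j+2}h).
$$

By (4.9) and Potter's bounds for $\overline H$, we have $\sqrt k\,\mathbf EK_n(2^{j+2}h)\le c\,2^{j(1/(2\gamma)+\eta)}$ for large $n$, uniformly in $j\ge0$. The sum above therefore has mean at most $c\,2^{-i\eta}$. For any $d,s>0$, (4.6) and Markov's inequality now give

$$
\limsup_{n\to\infty}\mathbf P\Big(\sup_{x\ge2^i}x^{\epsilon/\gamma}|\widetilde D_n(x)|>d\Big)\le\frac7{s^2}+\frac{c\,e^{2s}2^{-i\eta}}d.\tag{4.11}
$$

As $s$ is arbitrary, the left side tends to zero when $i\to\infty$.

#### 4.1.5. Gaussian approximation to $D_n(x)$

Take $n$ large and write $J_n=\Phi_n(W_n)$, where $\Phi_n$ is the measurable map defined in Section 2. By Lemma 5.1, $\Phi_n$ sends Wiener measure to the law of $J$.

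By (4.10) and Skorokhod's representation, some auxiliary space carries copies $\widetilde D_n'$ of $\widetilde D_n$ and $J'$ of $J$ with $\widetilde D_n'\to J'$ a.s. The convergence is locally uniform, because $J'$ is continuous. We apply the transfer theorem, Proposition 5.1(iv), twice. First, on an extension of the auxiliary space, it provides Wiener processes $W_n'$ with $\Phi_n(W_n')=J'$ a.s. Second, on the original space $\Omega$, it provides $W_n$ with

$$
(\widetilde D_n,W_n)\overset{\mathcal D}{=}(\widetilde D_n',W_n').
$$

The second application requires a uniform rv independent of $\widetilde D_n$. One is available as a function of $(X_i)_{i>n}$, since the law of this sequence has no atoms.

These $W_n$ do not depend on $\epsilon$, and $\sup_{x_0\le x\le2^i}|\widetilde D_n(x)-J_n(x)|\overset{\mathbf p}{\to}0$ for each $i$. On $[2^i,\infty)$, the process $\widetilde D_n$ is controlled by (4.11). Finally, $\sup_{x\ge2^i}x^{\epsilon/\gamma}|J_n(x)|$ has the same law as

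$$
\sqrt p\sup_{y\ge2^{i/\gamma}}y^{\epsilon-p}\,|B(y)-B(1)|.
$$

Since $p-\epsilon>1/2$, this tends to zero a.s. as $i\to\infty$, by the law of the iterated logarithm. Letting $n\to\infty$ and then $i\to\infty$ proves (4.2). $\square$

### 4.2. Proof of Proposition 2.1

(i) Fix a large $n$. For $x>Z_{n:n}/t$ we have $D_n(x)=-\sqrt k\,x^{-1/\gamma_1}$. Hence

$$
x^{1/\gamma_1}\{D_n(x)-\mu b(x)\sqrt kA_1(h)\}=O(\log x),\qquad x\to\infty.
$$

On the other hand, Lemma 5.1 and the law of the iterated logarithm give

$$
\limsup_{x\to\infty}x^{1/\gamma_1-1/(2\gamma)}|J_n(x)|=\infty\quad\text{a.s.}
$$

As $\epsilon/\gamma\ge1/\gamma_1-1/(2\gamma)$, it follows that $\Gamma_n=\infty$ a.s.

(ii) Fix $x>\max(1,x_0)$, so that $b(x)\ne0$. By the hypothesis, Theorem 2.1 and Lemma 5.1, both $D_n(x)-\mu b(x)\sqrt kA_1(h)$ and $D_n(x)-b(x)\sqrt kA_1(h)$ converge in law to $J(x)$. Their difference is non-random, so it must tend to zero. $\square$

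### 4.3. Proof of Theorem 3.1

Take $x_0=1$ and $0<\epsilon<p-1/2$. Since $x^{-1-\epsilon/\gamma}$ is integrable on $[1,\infty)$, (2.1) gives

$$
\sqrt k(\widehat\gamma_1-\gamma_1)=\int_1^\infty D_n(x)\frac{dx}x=\int_1^\infty J_n(x)\frac{dx}x+\frac{\sqrt kA_1(h)}{1-\tau}+o_{\mathbf p}(1).
$$

By Lemma 5.1, the last integral is distributed as

$$
\gamma\sqrt p\int_1^\infty y^{-p-1}\{B(y)-B(1)\}\,dy=\gamma_1\sqrt p\int_1^\infty y^{-p}\,dB(y),
$$

which is centred normal with variance $p\gamma_1^2/(2p-1)$. $\square$

**Concluding notes**

The identity (4.4) takes the place of the expansions in earlier proofs. The fluctuations of the number at risk stay inside the martingale integrand and never have to be approximated. The random threshold enters only through a change of time, so (4.1) is all we need to know about it. The stochastic part (4.2) uses only the first-order condition (1.1), and no step of the main proof requires $p>1/2$ or the continuity of $F$ and $G$. The Wiener processes come from an abstract coupling. This gives their existence, as the theorem asserts, but no rate of approximation.

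## 5. Appendix

The following classical results were used above.

**Proposition 5.1.**

*(i) (Counting processes; Aalen, 1978; Fleming and Harrington, 1991, Chapters 1–2.) Let $n$ iid lifetimes with hazard rate $\alpha$ be censored by iid rv's independent of them. Let $N(u)$ count the uncensored observations in $[0,u]$, and let $R(u)$ count all observations in $[u,\infty)$. If $r$ is bounded, left-continuous and adapted to the filtration of the censored sample, then $L(u)=\int_0^ur\,(dN-R\alpha\,dv)$ is a square-integrable martingale, and*

$$
\langle L\rangle(u)=\int_0^ur^2R\alpha\,dv,\qquad \mathbf EL^2(u)=\mathbf E\langle L\rangle(u)=\mathbf E\int_0^ur^2\,dN.
$$

*(ii) (Martingale central limit theorem; Rebolledo, 1980; Ethier and Kurtz, 1986, Theorem 7.1.4.) Let $M_n$ be square-integrable càdlàg martingales with $M_n(0)=0$ and $\langle M_n\rangle$ continuous. Suppose that, for each $y>0$,*

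$$
\langle M_n\rangle(y)\overset{\mathbf p}{\to}\sigma^2y\qquad\text{and}\qquad\mathbf E\sup_{w\le y}|M_n(w)-M_n(w-)|^2\to0.
$$

*Then $M_n\Rightarrow\sigma B$.*

*(iii) (Regular variation; de Haan and Ferreira, 2006, Proposition B.1.9, Theorem 2.3.9 and page 161.) If $f>0$ is regularly varying with index $\beta$ and $\eta>0$, then Potter's bounds $x^{\beta-\eta}/2\le f(sx)/f(s)\le2x^{\beta+\eta}$ hold for all large $s$ and all $x\ge1$. Under (1.2), for $x_0>0$ and $\kappa<1/\gamma_1$,*

$$
\lim_{s\to\infty}\sup_{x\ge x_0}x^\kappa\left|\frac{\overline F(sx)/\overline F(s)-x^{-1/\gamma_1}}{A_1(s)}-b(x)\right|=0.
$$

*(iv) (Skorokhod's representation and transfer; Kallenberg, 2002, Theorems 4.30 and 6.10.) Let all random elements take values in Polish spaces. A weakly convergent sequence and its limit have copies, on a common probability space, for which the convergence is almost sure. Given a pair $(\zeta,\chi)$, a copy $\zeta'$ of $\zeta$ and a uniform rv $V$ independent of $\zeta'$, there is a measurable $f$ such that $(\zeta',f(\zeta',V))\overset{\mathcal D}{=}(\zeta,\chi)$.*

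The last lemma identifies the law of $J_n$. The orthogonal splitting in its proof and the resulting covariance appear in Bladt and Øhlenschlæger (2024). The form $J$ of the limit appears in Necir (2026b).

**Lemma 5.1.** *Let $x_0>0$ and $k/n\to0$. For all large $n$ and any standard Wiener process $W_n$, the processes $J_n$ and $J$ have the same law on $[x_0,\infty)$.*

*Proof.* Put $w_i(s):=\sqrt{n/k}\,\mathbf W_{n,i}(ks/n)$ for $0\le s\le\max(1,x_0^{-1/\gamma})$. For large $n$, the process $w_1$ uses only increments of $W_n$ within $[0,\theta]$, and $w_2$ only increments within $[\theta,1]$. So they are independent Wiener processes with variances $ps$ and $qs$. It follows that $S:=w_1+w_2$ and $Q:=qw_1-pw_2$ are uncorrelated, hence independent, Wiener processes with variances $s$ and $pqs$. Also $w_1=pS+Q$. With $y:=x^{1/\gamma}$, a change of variables and an integration by parts give

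$$
\begin{aligned}
x^{1/\gamma_1}J_n(x)&=y\,w_1(1/y)-w_1(1)-\int_{1/y}^1\frac{Q(s)}{s^2}\,ds\\
&=p\,\{yS(1/y)-S(1)\}-\int_{1/y}^1\frac{dQ(s)}s.
\end{aligned}
$$

The last two terms are independent, continuous, centred Gaussian processes in $y$ that vanish at $y=1$. Each has independent increments, the first by time inversion. Over $[y,y']$, their increments have variances $p^2(y'-y)$ and $pq\int_{1/y'}^{1/y}s^{-2}ds=pq(y'-y)$. These add up to $p(y'-y)$, so the right side has the law of $\sqrt p\,\{B(y)-B(1)\}$. $\square$
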